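# The Cost of an Unknown Partition under Nonsmooth Partial Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov's momentum is known to accelerate on objectives that are smooth and strongly convex in one block of parameters and only Lipschitz in the other, provided that the blocks are weakly coupled. An algorithm that knows the blocks needs no such proviso. We ask what it costs not to know them. Let $\kappa$ be the condition number of the convex block and $\Gamma$ the normalized coupling. For every $\Gamma>1$, deterministic algorithms need a number of queries exponential in the dimension. Nesterov's momentum with a random extrapolation length needs only $O\big((\sqrt{\kappa(1+\Gamma)}+\Gamma^3)\log\frac1\epsilon\big)$ queries, for any coupling and in any dimension. Every randomized algorithm needs $\Omega\big(\Gamma^2\min\{\kappa,\Gamma\}\log\frac1\epsilon\big)$ queries, so the randomized bounds match when $\Gamma\le\kappa\le\Gamma^5$. In particular, when the objective is equally sensitive to both blocks, hiding the partition raises the complexity from order $\kappa^{1/2}\log\frac1\epsilon$ to order $\kappa^{3/2}\log\frac1\epsilon$.

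## 1 Introduction

Many learning problems are non-convex as a whole but convex in some of their parameters. The squared loss of a ReLU network, for example, is a convex quadratic in the last layer, and a wide enough last layer can fit the data by itself. Liao and Kyrillidis (2024) turned this observation into a problem class. They consider

$$\min_{x\in\mathbb R^{d_1},\,u\in\mathbb R^{d_2}} f(x,u),$$

where $f$ is smooth and strongly convex in $x$, and minimizing over $x$ alone always reaches the optimal value. The dependence on $u$ is controlled only by Lipschitz constants. They show that Nesterov's momentum converges at the rate $1-\Theta(1/\sqrt\kappa)$ on this class.

Their theorem has two features that motivate this work. First, the algorithm is not told the partition. In their application to deep networks, the partition even requires a data-dependent rotation of the parameters. Second, the influence of $u$ must be small. In terms of the coupling $\Gamma$ defined in Section 2, they need $\Gamma=O(\kappa^{-3/8})$ for Nesterov's momentum and $\Gamma^4\le1/8$ for gradient descent.

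The second feature matters only because of the first. An algorithm that knew the partition could freeze $u$ and finish in $O(\sqrt\kappa\log\frac1\epsilon)$ steps at any coupling. This raises a question: *if a strongly convex block is only known to exist, and the coupling is not small, how many queries does it take to minimize $f$?*

**Our contribution.** The answer depends on whether the algorithm may use randomness.

**Theorem 1 (Informal statement of Theorem 3).** *If $\Gamma<1$, gradient descent converges at a dimension-free linear rate. If $\Gamma>1$, every deterministic algorithm needs about $\Gamma^{d/2}$ queries in dimension $d$ before it decreases the objective at all, even when $\kappa=1$.*

One random scalar per iteration removes this obstruction. Our main result is that the resulting method is optimal over a wide range of parameters.

**Theorem 2 (Informal statement of Theorems 4 and 5).** *Nesterov's momentum with a random extrapolation length reduces the optimality gap by a factor $\epsilon$ in*

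$$O\Big(\big(\sqrt{\kappa(1+\Gamma)}+\Gamma^3\big)\log\tfrac1\epsilon\Big)$$

*queries. Once $\kappa$ and $\Gamma$ exceed an absolute constant, every randomized algorithm needs*

$$\Omega\Big(\Gamma^2\min\{\kappa,\Gamma\}\log\tfrac1\epsilon\Big)$$

*queries in high dimension. Hence the complexity is $\Theta(\Gamma^3\log\frac1\epsilon)$ for $\Gamma\le\kappa\le\Gamma^5$.*

The case $\Gamma=\sqrt\kappa$ is the one in which the square root of the optimality gap has the same Lipschitz constant in both blocks. There the complexity is $\Theta(\kappa^{3/2}\log\frac1\epsilon)$.

### 1.1 Related Works

**Acceleration without convexity.** Yue et al. (2023) show that gradient descent is optimal for smooth Polyak–Łojasiewicz (PL) functions. Acceleration therefore needs more structure, such as quasar convexity or an aiming condition (Wang and Wibisono, 2023; Gupta and Wojtowytsch, 2025; Hermant et al., 2025; Hermant, 2026). Several of these works use the continuized method of Even et al. (2021), which has exponentially distributed time steps. Their query bounds assume smoothness in all parameters, which the class studied here lacks.

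**Nonsmooth non-convex optimization.** Randomized algorithms find Goldstein stationary points of Lipschitz functions at a dimension-free rate that is cubic in the inverse tolerance (Zhang et al., 2020; Cutkosky et al., 2023). This suggests the exponent in our $\Gamma^3$ term, but gives no accelerated dependence on $\kappa$. Our algorithm uses the exponential random scaling of Zhang and Cutkosky (2024) and is close to the continuized method. Our contribution to the upper bound is the analysis.

For deterministic algorithms, Jordan et al. (2023) prove a lower bound linear in the dimension, using an oracle that always returns the same answer. We use that oracle too, and obtain an exponential bound within the partially strongly convex class. Deterministic dimension-free guarantees are possible under an additional difference-of-convex structure (Kong and Lewis, 2022).

**Lower bound techniques.** Our construction borrows several devices:

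- gated chains and random rotations (Woodworth and Srebro, 2016; Carmon et al., 2020);
- geometrically decreasing weights (Yue et al., 2023);
- a perturbation confined to the frontier of a chain (Arjevani et al., 2023);
- blocks of coordinates combined through a median, which Kornowski (2026) uses in his tight lower bound for nonsmooth stationarity.

A lower bound for PL or Lipschitz functions does not transfer to our class, where every point lies on a translate of one fixed subspace along which the objective is strongly convex and reaches its global minimum. The new ingredient is a lifting that creates this structure and keeps it invisible.

## 2 Problem Setup and Assumptions

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product and $z_+=\max\{z,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *partition* is an orthogonal decomposition $\mathbb R^d=\mathcal X\oplus\mathcal U$, and we write $w=(x,u)$ accordingly. We normalize $\min f=0$ and put $F=\sqrt{2f}$.

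**Assumption 1.** For every $u$, the function $f(\cdot,u)$ is $\mu$-strongly convex and $L_1$-smooth.

**Assumption 2.** For every $x$, the function $F(x,\cdot)$ is $G$-Lipschitz.

**Assumption 3.** For every $u$, we have $\min_x f(x,u)=0$. The minimizer is denoted $x^\star(u)$.

These are Assumptions 1–4 and 6 of Liao and Kyrillidis with infinite radii. They write $f=g\circ h$, where $g$ is $L_2$-smooth with minimum $0$ and $h$ is $G_1$-Lipschitz in $u$. Since $\|\nabla g\|^2\le2L_2g$, this gives Assumption 2 with $G=G_1\sqrt{L_2}$. Conversely, one may take $g(s)=s^2/2$ and $h=F$.

They also assume that the partial gradient in $x$ is $G_2$-Lipschitz in $u$ on a ball. Our upper bounds do not need this. Our hard instances satisfy it on every ball, with a finite $G_2$ that we do not track.

**Definition 1.** The *condition number* is $\kappa=L_1/\mu$ and the *coupling* is $\Gamma=G/\sqrt\mu$. The class $\mathcal F_d(\kappa,\Gamma)$ consists of the $C^1$ or semialgebraic functions on $\mathbb R^d$ that satisfy Assumptions 1–3 with these ratios for some partition, normalized so that $\mu=1$ and $f(0)\le1$.

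The normalization can always be reached by passing to $c_1f(c_2\,\cdot)$, which preserves $\kappa$ and $\Gamma$.

An algorithm knows $d,\kappa,\Gamma$, but not the partition. A query at $w$ returns $f(w)$ and the Clarke subdifferential at $w$. The output of the algorithm counts as a query. We write $\nabla f=(\nabla_1f,\nabla_2f)$ for any measurable selection of Clarke subgradients. It obeys the chain rule

$$\tfrac{d}{dt}f(w+tm)=\langle\nabla f(w+tm),m\rangle\quad\text{for almost every }t.\tag{1}$$

For locally Lipschitz semialgebraic functions, (1) follows from Theorem 5.8 of Davis et al. (2020).

**Lemma 1.** *Under Assumptions 1–3, the following hold.*

*(a) $\sqrt\mu\,\|x-x^\star(u)\|\le F$, $\ \sqrt\mu F\le\|\nabla_1f\|\le\sqrt{L_1}F$, and $\|\nabla_2f\|\le GF$. The function $F$ is $\sqrt{L_1+G^2}$-Lipschitz.*

*(b) The map $x^\star$ is $\Gamma$-Lipschitz.*

*(c) For $0<\eta\le1/L_1$,*

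$$F(w-\eta\nabla f(w))\le\Big(F(w)^2-\eta(2-\eta L_1)\|\nabla_1f(w)\|^2\Big)^{1/2}+\eta G^2F(w).$$

To cover algorithms that query arbitrarily far from the origin, our randomized lower bound modifies the objective outside a large ball.

**Definition 2.** A locally Lipschitz semialgebraic function $\tilde f\ge f$ is an *$R$-truncation* of $f$ if:

- it satisfies Assumption 1 with the same partition and constants;
- it equals $f$ on an open ball that contains $(x,u)$ and $(x^\star(u),u)$ whenever $\|x\|,\|u\|\le R$.

An $R$-truncation satisfies the local form of Assumptions 1–3 used by Liao and Kyrillidis, with both radii equal to $R$. An algorithm that stays within distance $R$ of the origin cannot tell it from $f$.

## 3 Complexity under an Unknown Partition

### 3.1 Warmup: Deterministic Algorithms

Deterministic algorithms undergo a sharp transition at $\Gamma=1$.

**Theorem 3.**

*(a) If $\Gamma<1$, gradient descent with $\eta=(1-\Gamma^2)/L_1$ satisfies*

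$$f(w_k)\le\Big(1-\frac{(1-\Gamma^2)^2}{2\kappa}\Big)^{2k}f(w_0).$$

*(b) Let $\Gamma>1$ and $d\ge3$. For every deterministic algorithm there is an infinitely differentiable $f\in\mathcal F_d(1,\Gamma)$ such that $f(w)=f(0)=\frac12$ at each of its first $\lfloor\Gamma^{(d-2)/2}\rfloor-1$ queries.*

*(c) For every $\Gamma$, some deterministic algorithm reaches $f\le\epsilon f(0)$ within $1+(1+4\sqrt{\kappa+\Gamma^2})^d\lceil\log_4\frac1\epsilon\rceil$ queries.*

Thus, for fixed $\kappa$, $\epsilon$ and $\Gamma>1$, the deterministic complexity is $e^{\Theta(d)}$. The proof is in Appendix B.

### 3.2 Acceleration of Randomized Nesterov Momentum

Let $\zeta_0,\zeta_1,\dots$ be independent exponential random variables with mean one. Starting from $m_0=0$, we iterate

$$\bar w_k=w_k+\zeta_k\beta m_k,\qquad w_{k+1}=\bar w_k-\eta\nabla f(\bar w_k),\qquad m_{k+1}=\beta m_k-\eta\nabla f(\bar w_k).\tag{2}$$

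If every $\zeta_k$ is replaced by $1$, then $m_{k+1}=w_{k+1}-w_k$ and (2) is the usual Nesterov iteration. The method never refers to the partition.

**Theorem 4.** *Let $f\in\mathcal F_d(\kappa,\Gamma)$. Set*

$$K=1+\Gamma,\qquad\theta=\min\Big\{\sqrt{\frac K{2\kappa}},\ \frac1{64K^2}\Big\},\qquad\beta=1-\theta,\qquad\eta=\frac{\theta^2}{K\mu}.$$

*Then the iterates of (2) satisfy*

$$\mathbb E f(w_k)\le\frac87\Big(1+\frac\theta{64K}\Big)^{-k}f(w_0).$$

Since $K/\theta=O(\sqrt{\kappa K}+K^3)$, this is the upper bound in Theorem 2. In particular, the rate $1-\Theta(1/\sqrt\kappa)$ holds at every fixed coupling. The proof is in Appendix C.

### 3.3 Lower Bound for Randomized Algorithms

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. For all $\kappa,\Gamma\ge C$, $\epsilon\in(0,\frac13]$ and $R<\infty$, there is a dimension $d$ such that every randomized algorithm has a hard instance $\tilde f$, an $R$-truncation of some $f\in\mathcal F_d(\kappa,\Gamma)$. On this instance, with probability at least $3/4$, each of the first*

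$$c\,\Gamma^2\min\{\kappa,\Gamma\}\log\tfrac1\epsilon$$

*queries satisfies $\tilde f(w)>\epsilon\tilde f(0)$.*

For algorithms confined to the ball of radius $R$, the same statement holds for $f$ itself.

The upper bound also applies to truncations. By Markov's inequality, (2) started at $w_0=0$ succeeds with probability $0.9$ within the budget of Theorem 2. By Lemma 1(a), $\|\nabla f(w)\|$ grows at most linearly in $\|w\|$. So with probability $0.9$ those iterates stay in a ball whose radius depends only on $\kappa,\Gamma,\epsilon$. For large $R$, Theorems 4 and 5 therefore concern the same problem, and they match when $\Gamma\le\kappa\le\Gamma^5$.

### 3.4 Technical Difficulty

We start from a smooth chain whose coordinates must be discovered in order, and whose value drops by a constant factor every $T$ coordinates. Fix integers $T,N\ge1$ and set

$$r_t=e^{-t/(2T)},\qquad S_t=\sum_{j=t}^\infty r_j^2\in[Tr_t^2,\,2Tr_t^2].$$

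For $t\le N$, let $Z_t=\{a\in\mathbb R^{N+1}:|a_j|\le r_j\text{ for all }j\ge t\}$.

**Lemma 2.** *There are semialgebraic maps $\varphi:\mathbb R^{N+1}\to[S_{N+1},\infty)$ and $p:\mathbb R^{N+1}\to\mathbb R^{N+1}$, with $\nabla\varphi$ and $p$ both $C$-Lipschitz, such that:*

*(a) $\varphi/(200T)\le\|p\|^2\le C\varphi$ and $\|\nabla\varphi\|\le\|p\|$. Moreover, $p(a)=\nabla\varphi(a)$ if $a_N\le r_N$.*

*(b) On $Z_t$ we have $\varphi\ge S_{t+1}$, $|\partial_t\varphi|\le r_t$, and $\partial_j\varphi=0$ for $j>t$. On $Z_1$ we also have $\varphi\le S_1$.*

**Difficulty 1.** *The chain is hard because its descent direction keeps turning. In our class, every point is joined to a global minimizer by a straight segment along which the objective is convex. We must create these shortcuts without letting any query reveal them.*

We add a vector $b\in\mathbb R^{N+1}$ and let the convex directions move $a$ and $b$ together, so that $s=a-b$ stays fixed. Near $b=0$, the objective is the chain plus an isotropic quadratic in $b$. The shortcuts leave this thin layer. If the coordinates of $b$ are hidden in a large space with the same isotropic curvature, the algorithm does not find the way out.

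**Difficulty 2.** *This lifting already has coupling of order $T$. Making each link cost $n$ queries requires a change of variables with Lipschitz constant of order $\sqrt n$. Composing the two gives coupling $T\sqrt n$, and hence only a quadratic lower bound. We need the two couplings to add.*

We therefore separate the variable $a$, which steers the shortcuts, from a tiny but rapidly varying correction $\xi$, which controls what a query reveals. Let $\upsilon:\mathbb R\to[0,1]$ be a fixed $C^1$ piecewise quadratic function, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. Define

$$\omega_t(a)=\prod_{j=t}^{N+1}\upsilon(a_j/r_j),\qquad\varphi_\xi(a)=\varphi\big(a+\omega(a)\odot\xi\big).$$

The weights $\omega_t$ let the correction act only at the frontier of the chain.

**Lemma 3.** *Let $\mu_0=1/(12800T)$. There are an absolute constant $\lambda\ge1$, numbers $\tau,\delta\in(0,r_{N+1}/4]$, and a semialgebraic function $\Phi(s,b,\xi)$, defined for $s,b\in\mathbb R^{N+1}$ and $\|\xi\|_\infty\le\delta$, such that:*

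*(a) $\Phi(s,\cdot,\xi)$ is $\mu_0$-strongly convex and $C$-smooth, with minimum $0$. Moreover, $\Phi(s,0,\xi)\le2\varphi(s)$, and $\nabla_b\Phi$ is locally Lipschitz.*

*(b) $\sqrt{2\Phi}$ is $C\sqrt T$-Lipschitz in $s$ and $C/\sqrt T$-Lipschitz in $\xi$.*

*(c) If $\|b\|\le\tau$ and $s_N\le r_N$, then $\Phi(s,b,\xi)=\varphi_\xi(s+b)+\frac{\lambda+\mu_0}2\|b\|^2$.*

The factor $T$ between the two constants in (b) is what makes the couplings add. We obtain each pair $(a_t,\xi_t)$ from a block of $n$ coordinates: $a_t$ is a scaled trimmed mean and $a_t+\xi_t$ is a clipped, scaled median.

**Lemma 4.** *Let $n=3\ell$ for an integer $\ell\ge1$, and let $\delta'=\delta/(6n^{3/2})$. There are piecewise affine functions $\mathsf a:\mathbb R^n\to\mathbb R$ and $\mathsf e:\mathbb R^n\to[-\delta,\delta]$ such that:*

*(a) $\mathsf a$ is $\sqrt3$-Lipschitz and $\mathsf e$ is $2\sqrt n$-Lipschitz. Adding $h/\sqrt n$ to every coordinate adds $h$ to $\mathsf a$ and leaves $\mathsf e$ unchanged.*

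*(b) Suppose $\hat y$ vanishes on a set $I$ of at least $2\ell$ indices. On the cube $\|y-\hat y\|_\infty<\delta'$, both $\mathsf a$ and $\mathsf a+\mathsf e$ take values in $[0,\delta]$. Moreover, there is an index $i\in I$, determined by $\hat y$ and $I$, such that on this cube $\mathsf a+\mathsf e$ does not depend on the coordinates in $I\setminus\{i\}$.*

### 3.5 Proof Overview

We feed $N+1$ blocks through Lemma 4 into $\Phi$, and embed all coordinates at random in a space of high dimension. The result has condition number $O(T)$ and coupling $O(T+\sqrt\ell)$.

With high probability, each query lies in the thin layer and reveals at most one new coordinate of the current block. The next block stays invisible for $\ell$ queries. Reaching accuracy $\epsilon$ takes about $T\log\frac1\epsilon$ blocks, and hence about $\ell T\log\frac1\epsilon$ queries. Taking $T\asymp\min\{\kappa,\Gamma\}$ and $\ell\asymp\Gamma^2$ gives Theorem 5. Appendix D proves the lemmas and Appendix E proves the theorem.

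## 4 Realization: the Additive Model

Consider the additive model of Liao and Kyrillidis,

$$f(x,u)=\tfrac12\|A_1x+\sigma(A_2u)-y\|^2,$$

where $A_1$ is square and invertible and $\sigma$ is $B$-Lipschitz. Their acceleration result assumes $\sigma_{\min}(A_1)\ge CB\sigma_{\max}(A_2)\kappa^{3/4}$. With a random extrapolation length, this hypothesis can be dropped.

**Theorem 6.** *Let $\sigma$ be $C^1$ or semialgebraic. For every $A_2$, the conclusion of Theorem 4 holds with*

$$\mu=\sigma_{\min}(A_1)^2,\qquad\kappa=\frac{\sigma_{\max}(A_1)^2}{\sigma_{\min}(A_1)^2},\qquad\Gamma=\frac{B\sigma_{\max}(A_2)}{\sigma_{\min}(A_1)}.$$

Indeed, the Hessian in $x$ is $A_1^\top A_1$, the residual is $B\sigma_{\max}(A_2)$-Lipschitz in $u$, and the residual can always be set to zero through $x$. So Assumptions 1–3 hold, and Theorem 4 applies after rescaling.

The hard function in Theorem 3(b) is itself a rotated additive model, with one output and a smooth Lipschitz nonlinearity. So randomness is necessary for a dimension-free result of this generality.

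## 5 Conclusion and Broader Impact

Partial strong convexity guarantees a dimension-free linear rate at every coupling, even when the partition is unknown. Above coupling one, that guarantee requires randomness. For $\Gamma\le\kappa\le\Gamma^5$ its cost is $\Theta(\Gamma^3\log\frac1\epsilon)$, attained by a small change to Nesterov's momentum.

Several questions remain. Our randomized bounds do not match when $\kappa\ll\Gamma$ or $\kappa\gg\Gamma^5$, and we have not settled the deterministic case $\Gamma=1$. The instance in Theorem 5 is not a neural network loss, so particular architectures may allow better rates.

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** (a) The bounds involving $x$ and $\nabla_1f$ are the standard ones for a smooth strongly convex function with minimum zero. They show that $F$ is $\sqrt{L_1}$-Lipschitz in $x$, and hence $\sqrt{L_1+G^2}$-Lipschitz jointly.

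The partial gradient in $x$ is jointly continuous, since by $L_1$-smoothness its entries are uniform limits of continuous difference quotients. At points where $f$ is differentiable, Assumption 2 gives $\|\nabla_2f\|\le GF$. Clarke subgradients are convex combinations of limits of gradients. So their first block is the partial gradient and their second block obeys the same bound.

(b) Since $F(x^\star(u'),u')=0$, part (a) gives

$$\sqrt\mu\,\|x^\star(u')-x^\star(u)\|\le F(x^\star(u'),u)\le G\|u-u'\|.$$

(c) Update $x$ first. The descent lemma bounds the new value of $F$ by the square root in the statement. Then update $u$. This step has length at most $\eta GF(w)$, so it increases $F$ by at most $\eta G^2F(w)$. ∎

## Appendix B. Proofs for Section 3.1

**Proof of Theorem 3(a).** By Lemma 1 and the inequality $\sqrt{1-z}\le1-z/2$, one step multiplies $F$ by at most

$$1-\eta\mu\Big(1-\frac{\eta L_1}2-\Gamma^2\Big)=1-\frac{(1-\Gamma^2)^2}{2\kappa}.\qquad∎$$

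**Proof of Theorem 3(b).** Choose $\gamma\in(1,\Gamma)$ with $\gamma^{d-2}\ge\Gamma^{d-2}/2$. Answer every query with the value $\frac12$ and the gradient $g=\sqrt{1+\gamma^2}\,e_1$. Let $w_1,\dots,w_M$ be the distinct points among the origin and the queries. Then $M\le\Gamma^{(d-2)/2}$, so $\binom M2<\gamma^{d-2}$.

*Step 1: the partition.* Draw $v$ uniformly from the unit sphere of $e_1^\perp$, and put

$$e=\frac{e_1+\gamma v}{\sqrt{1+\gamma^2}}.$$

Let $\Pi$ be the projection onto $e^\perp$. Any fixed unit vector can be written as $z=z_1e_1+z_2\hat z$, with $\hat z$ a unit vector orthogonal to $e_1$. By Cauchy–Schwarz,

$$\langle e,z\rangle^2\le\frac{1+\gamma^2\langle v,\hat z\rangle^2}{1+\gamma^2}.$$

Hence $|\langle e,z\rangle|\le\gamma\|\Pi z\|$ unless $1-\langle v,\hat z\rangle^2<\gamma^{-2}$.

The variable $1-\langle v,\hat z\rangle^2$ has density proportional to $t^{(d-4)/2}(1-t)^{-1/2}$ on $(0,1)$. Substituting $t=\gamma^{-2}t'$ shows that the exceptional event has probability at most $\gamma^{-(d-2)}$. By a union bound, we can fix $v$ such that

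$$|\langle e,w_i-w_j\rangle|\le\gamma\|\Pi(w_i-w_j)\|\qquad\text{for all }i,j.\tag{3}$$

Take $\mathcal X=\mathbb Re$. By (3), the points $u_j=\Pi w_j$ are distinct. Also $\langle g,e\rangle=1$, so $g=e+\Pi g$ and $\|\Pi g\|=\gamma$.

*Step 2: the objective.* On a ball of radius $r$ around each $u_j$ in $e^\perp$, define

$$\sigma(u)=1-\langle e,w_j\rangle+\langle\Pi g,u-u_j\rangle.$$

By (3), values on two different balls differ by at most $\gamma\|u_i-u_j\|+2\gamma r$. For small $r$, this is at most $\Gamma(\|u_i-u_j\|-2r)$. So $\sigma$ is $\Gamma$-Lipschitz on the union of the balls.

Extend $\sigma$ to a $\Gamma$-Lipschitz function on $e^\perp$, and convolve it with a smooth symmetric probability kernel of radius $r/2$. This preserves the Lipschitz constant and does not change $\sigma$ near any $u_j$. Then

$$f(w)=\tfrac12\big(\langle e,w\rangle+\sigma(\Pi w)\big)^2$$

belongs to $\mathcal F_d(1,\Gamma)$. Near $w_j$ it equals $\frac12(1+\langle g,w-w_j\rangle)^2$, so it agrees with all the answers given. ∎

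**Proof of Theorem 3(c).** By Lemma 1(a), a minimizer lies within distance $\varrho=F(w)/\sqrt\mu$ of the current point $w$. This ball has a net of mesh $\varrho/(2\sqrt{\kappa+\Gamma^2})$ with at most $(1+4\sqrt{\kappa+\Gamma^2})^d$ points. By the Lipschitz bound on $F$, some point of the net has $F\le F(w)/2$. Query the net, move to its best point, and repeat. ∎

## Appendix C. Proofs for Section 3.2

**Proof of Theorem 4.** Let $\alpha=\theta/(8K)$. The parameters satisfy

$$\eta L_1\le\tfrac12,\qquad\eta G^2\le\theta^2K\le\tfrac\alpha8.\tag{4}$$

Put $X(w)=x-x^\star(u)$, which is $K$-Lipschitz by Lemma 1(b). A superscript $x$ denotes the $\mathcal X$-component of a vector. Define

$$\mathcal E=f(w)+\frac{\|m\|^2}{2\eta},\qquad\mathcal C=\langle X(w),m^x\rangle,\qquad\phi=\mathcal E+\frac\alpha\eta\mathcal C.$$

By Lemma 1(a),

$$\frac\alpha\eta|\mathcal C|\le\frac\alpha{\sqrt{\eta\mu}}\,\mathcal E=\frac{\mathcal E}{8\sqrt K},\qquad\text{so}\qquad\tfrac78\mathcal E\le\phi\le\tfrac98\mathcal E.\tag{5}$$

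Condition on the current state $(w,m)$ and mark the next state by $+$. Write $\bar f=f(\bar w)$, $\bar X=X(\bar w)$ and $g=\nabla f(\bar w)$. All expectations below are finite because $F$ is Lipschitz.

*Step 1: the energy.* Integrating (1) by parts against $e^{-t}$ gives

$$\mathbb E\bar f-f(w)=\beta\,\mathbb E\langle g,m\rangle.$$

Squaring Lemma 1(c), and using (4) together with $\|g\|^2-\|g^x\|^2\le2G^2\bar f$, we get

$$f(w^+)\le\bar f-\tfrac34\eta\|g^x\|^2+\tfrac52\eta G^2\bar f\le\bar f-\tfrac34\eta\|g\|^2+\tfrac\alpha2\bar f.\tag{6}$$

Moreover,

$$\frac{\|m^+\|^2}{2\eta}=\frac{\beta^2\|m\|^2}{2\eta}-\beta\langle g,m\rangle+\frac\eta2\|g\|^2.$$

Since $1-\beta^2\ge\theta$, these three relations give

$$\mathbb E\mathcal E^+-\mathcal E\le-\frac\theta{2\eta}\|m\|^2-\frac\eta4\mathbb E\|g\|^2+\frac\alpha2\mathbb E\bar f.\tag{7}$$

*Step 2: the cross term.* Write

$$\mathcal C^+-\mathcal C=\langle X(w^+)-\bar X,(m^+)^x\rangle+\langle\bar X,-\theta m^x-\eta g^x\rangle+\langle\bar X-X(w),m^x\rangle.$$

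The first term is at most

$$K\eta\|g\|(\|m\|+\eta\|g\|)\le\tfrac K2\|m\|^2+\tfrac32K\eta^2\|g\|^2.$$

Strong convexity and Assumption 3 give $\langle\bar X,g^x\rangle\ge\bar f+\frac\mu2\|\bar X\|^2$. So the second term is at most

$$\theta\|\bar X\|\|m\|-\frac{\eta\mu}2\|\bar X\|^2-\eta\bar f\le\frac{\theta^2}{2\eta\mu}\|m\|^2-\eta\bar f=\frac K2\|m\|^2-\eta\bar f.$$

The third term is at most $K\zeta\|m\|^2$. Taking expectations,

$$\frac\alpha\eta(\mathbb E\mathcal C^+-\mathcal C)\le\frac\theta{4\eta}\|m\|^2+\frac{3\theta\eta}{16}\mathbb E\|g\|^2-\alpha\mathbb E\bar f.\tag{8}$$

*Step 3: putting things together.* Adding (7) and (8), and using $\theta/4\ge\alpha/2$, gives

$$\mathbb E\phi^+\le\phi-\frac\alpha2\,\mathbb E\Big[\bar f+\frac{\|m\|^2}\eta\Big].$$

On the other hand, (4), (6) and $\|g\|^2\le2(L_1+G^2)\bar f$ give

$$\mathcal E^+\le f(w^+)+\frac{\|m\|^2}\eta+\eta\|g\|^2\le3\bar f+\frac{\|m\|^2}\eta.$$

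By (5), $\phi^+\le4(\bar f+\|m\|^2/\eta)$. Hence $(1+\alpha/8)\,\mathbb E\phi^+\le\phi$. Iterating, and using $\phi_0=f(w_0)$ and $f\le\frac87\phi$, proves the theorem. ∎

## Appendix D. Proofs for Section 3.4

### D.1 Proof of Lemma 2

Let $\vartheta$ be the $C^1$ step function equal to $0$ on $(-\infty,0]$, to $2z^2$ on $[0,\frac12]$, to $1-2(1-z)^2$ on $[\frac12,1]$, and to $1$ on $[1,\infty)$. Set

$$\chi(z)=\vartheta(z-1),\qquad\psi(z)=\vartheta\Big(\frac{z+3}6\Big),\qquad q(z)=(-1-z)_+^2.$$

These functions have the following properties:

- $0\le\psi'\le\frac13$ everywhere, and $\psi'\ge\frac19$ on $[-2,2]$;
- $1-\psi=\frac92\psi'^2$ on $[0,\infty)$;
- $q=q'^2/4$ everywhere, and $q'\le-2$ on $(-\infty,-2]$.

Write $z_t=a_t/r_t$ and $z_0=2$, and define

$$\varphi(a)=S_1+\sum_{t=1}^Nr_t^2\big[q(z_t)-\chi(z_{t-1})\psi(z_t)\big],\qquad p(a)=\nabla\varphi(a)-r_{N+1}\chi(z_N)e_{N+1}.$$

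Then $\varphi\ge S_{N+1}$ and $\partial_{N+1}\varphi=0$. In particular $\|\nabla\varphi\|\le\|p\|$, and $p=\nabla\varphi$ when $z_N\le1$.

Each summand involves two consecutive coordinates, and has a $C$-Lipschitz gradient because $r_t\le r_{t-1}$. So $\nabla\varphi$ and $p$ are $C$-Lipschitz. Since $\varphi$ is nonnegative and $C$-smooth, and $r_{N+1}^2\le\varphi$, we get $\|p\|^2\le C\varphi$.

For $t\le N$,

$$-p_t=r_t|q'(z_t)|+r_t\chi(z_{t-1})\psi'(z_t)+\mathbf 1_{t<N}\frac{r_{t+1}^2}{r_t}\chi'(z_t)\psi(z_{t+1}),\tag{9}$$

and all three terms are nonnegative. Let $t$ be the first index in $\{1,\dots,N\}$ with $z_t<2$, or $t=N+1$ if there is none. Then $\chi(z_{j-1})=1$ for all $j\le t$, and $|p_t|\ge r_t/9$. Therefore

$$\varphi\le\sum_{j<t}r_j^2(1-\psi(z_j))+\sum_{j=t}^Nr_j^2q(z_j)+S_t\le\tfrac92\|p\|^2+162Tp_t^2\le200T\|p\|^2.$$

This proves (a).

On $Z_t$, the functions $q,q',\chi,\chi'$ all vanish at $z_j$ for $j\ge t$. Part (b) now follows from (9) and the definition of $\varphi$. ∎

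### D.2 Proof of Lemma 3

Let $\tau\in(0,r_{N+1}/4]$, to be fixed in Step 3. No constant $C$ below depends on $\tau$. Note that $\tau\le\sqrt\varphi$, and that $\sqrt\varphi$ is $C$-Lipschitz by Lemma 2(a).

*Step 1: the perturbed chain.* We claim that, for small enough $\delta\le r_{N+1}/4$ and all $\|\xi\|_\infty\le\delta$,

$$\nabla\varphi_\xi\text{ is }C\text{-Lipschitz},\qquad|\varphi_\xi-\varphi|\le\tau,\qquad\|\nabla\varphi_\xi-\nabla\varphi\|\le\tau,\tag{10}$$

$$\|\nabla_\xi\varphi_\xi(a)\|\le C\sqrt{\varphi(a)/T}.\tag{11}$$

Write $\tilde a=a+\omega(a)\odot\xi$. If $\omega_t(a)\ne0$, then $|a_j|\le r_j/2$ and $|\tilde a_j|\le r_j$ for all $j\ge t$. So the terms $q(z_t)$ are unaffected by the perturbation.

The rest of $\varphi$ has a bounded and $C$-Lipschitz gradient. As $\delta\to0$, the map $a\mapsto\tilde a-a$, its derivative, and the Lipschitz constant of its derivative all tend to zero uniformly. The chain rule gives (10).

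For (11), note that $\partial_{\xi_j}\varphi_\xi(a)=\omega_j(a)\partial_j\varphi(\tilde a)$. If $\omega_j(a)=0$ for all $j\le N$, every such derivative vanishes. Otherwise, let $t$ be the first index with $\omega_t(a)\ne0$. Then $a,\tilde a\in Z_t$. By Lemma 2(b), only the derivative with $j=t$ can be nonzero, and its magnitude is at most $r_t$. The same lemma gives $\varphi(a)\ge S_{t+1}\ge Tr_t^2/e$, which proves (11).

*Step 2: a convex correction near $b=0$.* Let

$$\pi(b)=\upsilon\Big(\frac{\|b\|}{4\tau}\Big)\,b.$$

This map equals $b$ for $\|b\|\le\tau$ and vanishes for $\|b\|\ge2\tau$. It satisfies $\|\pi\|\le2\tau$ and $\|D\pi\|\le C$, and $D\pi$ is $(C/\tau)$-Lipschitz. Define

$$E(s,b,\xi)=\varphi_\xi(s+\pi(b))-\varphi(s)-\langle\nabla\varphi(s),\pi(b)\rangle.$$

By (10), $|E|\le C\tau$, and $\|\nabla_sE\|\le C\tau$ almost everywhere. Also

$$\nabla_bE=D\pi(b)^\top\big[\nabla\varphi_\xi(s+\pi(b))-\nabla\varphi(s)\big].$$

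The bracket has norm at most $C\tau$ and is $C$-Lipschitz in $b$. So $\|\nabla_bE\|\le C\tau$, and $\nabla_bE$ is $\lambda$-Lipschitz in $b$ for an absolute constant $\lambda\ge1$. It vanishes for $\|b\|\ge2\tau$.

Let $H$ be the Huber function, equal to $\frac12\|b\|^2$ for $\|b\|\le2\tau$ and to $2\tau\|b\|-2\tau^2$ otherwise. Along any line, the derivative of $E+\lambda H$ is continuous, and it is nondecreasing both inside and outside the ball of radius $2\tau$. Hence $E+\lambda H$ is convex and $2\lambda$-smooth in $b$.

*Step 3: definition of $\Phi$.* From now on, $\varphi$ and $p$ are evaluated at $s$ unless stated otherwise. Set

$$\rho=\sqrt{\varphi/\mu_0},\qquad b^\star=-\rho\,\frac p{\|p\|}.$$

Lemma 2(a) gives $\|p\|\ge8\mu_0\rho$. Since $\varphi\ge S_{N+1}$ and $\|p\|\le C\sqrt\varphi$, we can fix $\tau$ so small that, everywhere,

$$|E|\le\varphi/8,\qquad\tau\|p\|\le\varphi/8,\qquad2\lambda\tau\le\mu_0\rho.\tag{12}$$

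We then fix $\delta$ as in Step 1.

Let $P$ be the smoothed positive part, equal to $0$ for $z\le-\frac14$, to $(z+\frac14)^2$ for $|z|\le\frac14$, and to $z$ for $z\ge\frac14$. Define

$$\Psi=\frac\varphi2+\langle p+\mu_0b^\star,b\rangle+E+\lambda H(b),\qquad\Phi=\frac{\mu_0}2\|b-b^\star\|^2+\varphi\,P\Big(\frac\Psi\varphi\Big).$$

The vector $p+\mu_0b^\star$ points along $p$, and its length lies between $7\mu_0\rho$ and $\|p\|$.

*Step 4: proof of (c).* If $\|b\|\le\tau$, then $\Psi\ge\varphi/4$ by (12), so $\varphi P(\Psi/\varphi)=\Psi$. Expanding the square and using $\mu_0\|b^\star\|^2=\varphi$ gives

$$\Phi=\varphi_\xi(s+b)+\langle p-\nabla\varphi,b\rangle+\frac{\lambda+\mu_0}2\|b\|^2.$$

The middle term vanishes when $s_N\le r_N$, which proves (c). For every $s$, we also get $\Phi(s,0,\xi)=\varphi+E\le2\varphi$.

*Step 5: proof of (a).* The function $\Psi$ is convex in $b$, and $P$ is convex and nondecreasing. So $\Phi$ is $\mu_0$-strongly convex in $b$. Its gradient

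$$\nabla_b\Phi=\mu_0(b-b^\star)+P'(\Psi/\varphi)\nabla_b\Psi$$

is locally Lipschitz in all variables. We have $\|\nabla_b\Psi\|\le\|p\|+C\tau\le C\sqrt\varphi$. Hence the Lipschitz constant of $\nabla_b\Phi$ in $b$ is at most

$$\mu_0+2\lambda+2\sup_b\frac{\|\nabla_b\Psi\|^2}\varphi\le C.$$

Now suppose $\|b-b^\star\|\le\rho/2$. Then $\langle p/\|p\|,b\rangle\le-\rho/2$ and $\|b\|\le3\rho/2$. Using (12) and $H(b)\le2\tau\|b\|$,

$$\Psi\le\Big(\frac12-\frac72+\frac18+\frac32\Big)\varphi<-\frac\varphi4.\tag{13}$$

So the second term of $\Phi$ vanishes in this region. In particular, $\Phi\ge0$ attains the value $0$ at $b^\star$.

*Step 6: proof of (b).* The function $\Phi$ is locally Lipschitz, so it suffices to bound its derivatives almost everywhere. We have

$$\|Db^\star\|\le\|\nabla\rho\|+\frac{C\rho}{\|p\|}\le\frac C{\sqrt{\mu_0}}+\frac C{\mu_0}.$$

Thus $\mu_0b^\star$ is $C$-Lipschitz. The first term of $\Phi$ therefore has $s$-gradient of norm at most $C\|b-b^\star\|$, and it does not depend on $\xi$.

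By (13), the second term matters only where $\|b-b^\star\|\ge\rho/2$. In that region $\rho+\|b\|\le5\|b-b^\star\|$. With $z=\Psi/\varphi$, its $s$-gradient is

$$P'(z)\Big[\tfrac12\nabla\varphi+D(p+\mu_0b^\star)^\top b+\nabla_sE\Big]+\big(P(z)-zP'(z)\big)\nabla\varphi.$$

Both $|P'(z)|$ and $|P(z)-zP'(z)|$ are at most $1$. So this vector has norm at most $C(\sqrt\varphi+\|b\|)\le C(\rho+\|b\|)$.

By (11), the $\xi$-gradient of the second term has norm at most

$$C\sqrt{\varphi(s+\pi(b))/T}\le C\sqrt{\varphi(s)/T}\le C\mu_0\rho.$$

Altogether,

$$\|\nabla_s\Phi\|\le C\|b-b^\star\|,\qquad\|\nabla_\xi\Phi\|\le C\mu_0\|b-b^\star\|.$$

Since $\|b-b^\star\|\le\sqrt{2\Phi/\mu_0}$, the function $\sqrt{2\Phi+\varepsilon}$ is $C/\sqrt{\mu_0}$-Lipschitz in $s$ and $C\sqrt{\mu_0}$-Lipschitz in $\xi$, for every $\varepsilon>0$. Letting $\varepsilon\to0$ proves (b). ∎

### D.3 Proof of Lemma 4

Let $Y_1\le\dots\le Y_n$ be the numbers $y_i+5i\delta'$ in increasing order. Define

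$$\mathsf a(y)=\frac{\sqrt n}\ell\sum_{i=\ell+1}^{2\ell}Y_i,\qquad\operatorname{med}(y)=Y_{\lceil n/2\rceil}.$$

Let $\mathsf e(y)$ be the projection of $\sqrt n\operatorname{med}(y)-\mathsf a(y)$ onto $[-\delta,\delta]$. Sorting is $1$-Lipschitz in both the Euclidean and the maximum norm, and it commutes with adding a constant to all coordinates. This gives (a).

For (b), take $y$ in the cube. The shifted entries indexed by $I$ lie in $[0,6n\delta']$, and there are at most $\ell$ other entries. So $Y_{\ell+1},\dots,Y_{2\ell}$ lie in the same interval. Hence $\mathsf a$ and $\sqrt n\operatorname{med}$ lie in $[0,\delta]$, and $\mathsf a+\mathsf e=\sqrt n\operatorname{med}$.

Let $i$ be the first index in $I$ that minimizes $|5i\delta'-\operatorname{med}(\hat y)|$. Every other $j\in I$ satisfies $|5j\delta'-\operatorname{med}(\hat y)|\ge\frac52\delta'$. On the cube, both $y_j$ and the median move by less than $\delta'$. So the $j$th shifted entry never equals the median, and the median does not depend on $y_j$. ∎

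## Appendix E. Proofs for Section 3.3

**Proof of Theorem 5.** Fix integers $T,N,\ell\ge1$ and let $n=3\ell$. We ignore the normalization in Definition 1. It is restored by a rescaling that depends only on $T$, and this only changes the arbitrary radius $R$.

*Step 1: the instance.* Let $d=2D$ and write $w=(w',w'')\in\mathbb R^D\times\mathbb R^D$. Let $U\in\mathbb R^{D\times n(N+1)}$ and $V\in\mathbb R^{D\times(N+1)}$ be independent, uniformly random matrices with orthonormal columns. Split $y=U^\top w'$ into blocks $y^1,\dots,y^{N+1}\in\mathbb R^n$, and set

$$a_t=\mathsf a(y^t),\qquad\xi_t=\mathsf e(y^t),\qquad b=V^\top w'',\qquad s=a-b.$$

Define the semialgebraic function

$$f(w)=\Phi(s,b,\xi)+\frac{\lambda+\mu_0}2\big(\|w''\|^2-\|b\|^2\big).$$

Let $\bar U_t$ be the sum of the columns of $U$ in block $t$, divided by $\sqrt n$. Take

$$\mathcal X=\Big\{\Big(\sum_th_t\bar U_t,\ Vh+v\Big):h\in\mathbb R^{N+1},\ V^\top v=0\Big\},\qquad\mathcal U=\mathcal X^\perp.$$

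Such a displacement has squared length $2\|h\|^2+\|v\|^2$. By Lemma 4(a), it adds $h$ to both $a$ and $b$, and leaves $s$ and $\xi$ unchanged. It also adds $v$ to the component of $w''$ orthogonal to the columns of $V$. By Lemma 3(a), $f$ is therefore $(\mu_0/2)$-strongly convex and $C$-smooth along $\mathcal X$, with minimum $0$ on every translate of $\mathcal X$. Its partial gradient along $\mathcal X$ is locally Lipschitz.

Along $\mathcal U$, the second term of $f$ is constant. The maps $s$ and $b$ are $C$-Lipschitz in $w$, and $\xi$ is $2\sqrt n$-Lipschitz. By Lemma 3(a), $\sqrt{2\Phi}$ is $C$-Lipschitz in $b$. With Lemma 3(b), this gives Assumption 2 with

$$G\le C\big(\sqrt T+\sqrt{n/T}\big).$$

So the condition number is at most $CT$ and the coupling is at most $C(T+\sqrt\ell)$.

*Step 2: truncation.* Lemma 3(a) gives $\sqrt{2\Phi}\le2\sqrt{\varphi(s)}+C\|b\|$, and $\sqrt\varphi$ is $C$-Lipschitz. Hence

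$$f(w)\le\tfrac\Lambda2\|w\|^2+M_0,$$

where $\Lambda\ge1$ is an absolute constant and $M_0$ does not depend on $D$, $U$ or $V$. For $M\ge M_0$, let $Q(w)=\Lambda\|w\|^2-2M$ and

$$\tilde f=J(f,Q),\qquad J(z_1,z_2)=z_1+4M\,P\Big(\frac{z_2-z_1}{4M}\Big),$$

with $P$ as in Appendix D.2. Then $\tilde f\ge f$ everywhere. Moreover, $\tilde f=f$ where $\Lambda\|w\|^2\le M$, and $\tilde f=Q$ where $\|w\|\ge R':=\sqrt{8M/\Lambda}$.

The function $J$ is convex, is nondecreasing in each argument, and satisfies $J(z_1+z,z_2+z)=J(z_1,z_2)+z$. So $\tilde f$ is still $(\mu_0/2)$-strongly convex along $\mathcal X$.

The additional curvature along $\mathcal X$ is at most $\|\nabla_1(Q-f)\|^2/(2M)$. It occurs only where $\|w\|\le R'$. There $\|\nabla Q\|^2\le32\Lambda M$ and $\|\nabla_1f\|^2\le Cf\le CM$, so it is at most $C$.

By Lemma 1, $\|x^\star(u)\|$ is bounded on $\|u\|\le R$ independently of $D,U,V$. We can therefore fix $M$, independently of these, such that $\tilde f$ is an $R$-truncation of $f$. For an absolute constant $C_0$, the common condition number is at most $C_0T$ and the coupling is at most $C_0(T+\sqrt\ell)$.

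*Step 3: a simulated oracle.* We run the algorithm for $\ell N$ queries against an oracle that reveals columns of $U$ gradually. The run has $N$ stages of $\ell$ queries each. At the start of stage $t$, exactly the columns in blocks $1,\dots,t-1$ have been revealed.

A query with $\|w\|>R'$ is answered using $Q$. Any other query in stage $t$ is handled as follows.

1. Let $\hat y$ be $U^\top w'$ with all unrevealed coordinates set to zero.
2. Apply Lemma 4(b) to $\hat y^t$, with $I$ the set of unrevealed indices in block $t$. Reveal the column whose index it selects.
3. Answer using $J(\hat f,Q)$, where
$$\hat f(w)=\varphi_{\hat\xi}(\hat a)+\frac{\lambda+\mu_0}2\|w''\|^2.$$
Here $\hat a$ and $\hat\xi$ are the functions $a$ and $\xi$ with all still unrevealed coordinates set to zero.

At the end of stage $t$, the rest of block $t$ is revealed.

Call a query *good* if $\|w\|>R'$, or if it lies in the open set

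$$\mathcal O=\{w:\|U^\top w'-\hat y\|_\infty<\delta',\ \|V^\top w''\|<\tau\}.$$

*Step 4: good queries receive the true answer.* This is immediate when $\|w\|>R'$. Otherwise, we show that $f=\hat f$ on $\mathcal O$.

On $\mathcal O$, Lemma 4(b) gives $a_j,\,a_j+\xi_j\in[0,\delta]$ for all $j\ge t$. In particular $s_N\le\delta+\tau\le r_N$, so Lemma 3(c) gives

$$f(w)=\varphi(\tilde a)+\frac{\lambda+\mu_0}2\|w''\|^2,\qquad\tilde a=a+\omega(a)\odot\xi.$$

Since $\delta\le r_{N+1}/4$, we have $\upsilon(a_j/r_j)=1$ for all $j\ge t$. It follows that:

- the entries $\tilde a_j$ with $j<t$ depend only on blocks $1,\dots,t-1$;
- the entry $\tilde a_t=a_t+\xi_t$ depends only on coordinates that are now revealed, by Lemma 4(b);
- $\tilde a\in Z_t$, so the entries with $j>t$ do not affect $\varphi(\tilde a)$, by Lemma 2(b).

Hence $f=\hat f$ on $\mathcal O$, and the simulated answer is the true answer for $\tilde f$.

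The same formula at $w=0$ gives $0<\tilde f(0)\le S_1$. At a good query with $\|w\|\le R'$, Lemma 2(b) then gives

$$\tilde f(w)\ge S_{t+1}\ge e^{-N/T}\tilde f(0).\tag{14}$$

If $\|w\|>R'$, then $\tilde f(w)\ge6M\ge\tilde f(0)$, so the final bound in (14) holds there too.

*Step 5: all queries are good with high probability.* In the simulated run, each query and each selected index is a function of the algorithm's random seed and the columns already revealed. Conditioned on these, the remaining columns of $U$ form a uniformly random orthonormal frame in the orthogonal complement of the revealed ones. The matrix $V$ remains uniformly random.

For a query with $\|w\|\le R'$, each unrevealed coordinate therefore has conditional second moment at most $R'^2/(D-n(N+1))$. Likewise, $\mathbb E\|V^\top w''\|^2\le(N+1)R'^2/D$. By Markov's inequality and a union bound, the probability that some query is not good is at most

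$$\ell N(N+1)R'^2\Big(\frac n{\delta'^2(D-n(N+1))}+\frac1{\tau^2D}\Big).$$

This is below $1/4$ for large $D$. Outside this event, the true and simulated runs coincide, by induction on the queries. By averaging, there is a fixed pair $(U,V)$ for which, with probability at least $3/4$, all of the first $\ell N$ queries satisfy $\tilde f(w)\ge e^{-N/T}\tilde f(0)$.

*Step 6: parameters.* For $\kappa,\Gamma\ge2C_0$, take

$$T=\Big\lfloor\frac{\min\{\kappa,\Gamma\}}{2C_0}\Big\rfloor,\qquad\ell=\Big\lfloor\frac{\Gamma^2}{4C_0^2}\Big\rfloor,\qquad N=\Big\lceil T\log\frac1\epsilon\Big\rceil-1.$$

Then the condition number is at most $\kappa$, the coupling is at most $\Gamma$, and $e^{-N/T}>\epsilon$. Since $\epsilon\le\frac13$, we also have $N\ge\frac12T\log\frac1\epsilon$. Therefore

$$\ell N\ge c\,\Gamma^2\min\{\kappa,\Gamma\}\log\tfrac1\epsilon.\qquad∎$$
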